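# Online Electric Vehicle Valet: Beating Greedy When Arrivals Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to operate the Electric Vehicle (EV) valet service of Khodabakhsh et al. without knowing which cars will come. Vehicles arrive one at a time, declare their availabilities and charging times, and immediately receive a final discharging schedule. The greedy ratio of 1/2 is optimal among deterministic algorithms. We give a randomized polynomial-time algorithm that is 0.515-competitive against an oblivious adversary. When rewards also depend on the vehicle and bookings may be cancelled, we obtain 0.504. On the hardness side, no algorithm that schedules on arrival achieves $0.6311<1-1/e$, so the problem is strictly harder than online bipartite matching. For vehicle-independent rewards and no limit on the number of discharges, we also determine the optimal ratio up to a factor of four when departures are announced with limited notice.

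## I. Introduction

We study the EV valet problem when the fleet is not known in advance. In the service proposed by Khodabakhsh et al. [1], a utility announces rewards for discharging batteries at given stations and times. A valet company collects these rewards with its customers' parked cars, each of which must recharge between two discharges. When all cars are known, randomized rounding yields a $1-1/e$ fraction of the optimum. The authors of [1] leave open how to schedule when arrivals and departures are unknown.

The obvious answer is to give each new car the most valuable schedule that is still free. This collects half of the optimum. For online matching, random priorities are known to do better, but their analysis relies on each arrival taking a single item. A car takes a bundle, and the items in a bundle can be complements. Suppose that a discharge at noon rules out discharges at 11 am and 1 pm, while those two are compatible. Then losing the 11 am reward to another car may make our car abandon the 1 pm reward too.

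In this paper we show that 1/2 can be beaten in spite of these complementarities, and that they put the matching ratio $1-1/e$ out of reach.

**Online Valet: Description of Concept.** Our planner schedules a car in two steps. It first draws a *menu*, which is a list of offers, each containing one or two discharging opportunities. The offers are far enough apart that any choice of one opportunity per offer is feasible. The planner then resolves the two-way offers by online correlated selection [7], [8], which favors opportunities that were passed over before.

Keeping two options open uses up time on the car's schedule, and this cost could easily exceed the benefit of correlation. We control it by rounding a fractional schedule with two nearby sampling lines, where [1] uses one. Opportunities of small fractional value then appear only in two-way offers, at a small loss. Opportunities of large fractional value gain for a different reason: the planner has a good chance of picking the very ones that the optimum uses. The planner does not know the optimal fractional schedule, but the minimax theorem supplies one distribution over menus that works against all of them.

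**Our Contributions.** We prove the following, always against an oblivious adversary.

1. For the model of [1] with vehicles scheduled on arrival, there is a polynomial-time 0.515-competitive algorithm (Theorem V.5). Charging times and availabilities are arbitrary, and owners may limit their number of discharges.
2. If rewards depend on the vehicle and bookings may be cancelled, there is a polynomial-time 0.504-competitive algorithm (Theorem V.6).
3. No algorithm that schedules on arrival is 0.6311-competitive, whatever its running time (Theorem III.1).
4. Suppose that availability is announced only $\ell$ periods ahead, charging times are at most $C$, rewards do not depend on the vehicle, and there are no discharge limits. Then the optimal ratio is $\Theta(\min\{1,(\ell+1)/(C+1)\})$, and it exceeds 1/2 when $\ell\ge 34C$ (Theorem V.7).

We do not determine the exact ratio between 0.515 and 0.6311.

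## II. Related Work

The offline problem was introduced in [1], which proves strong NP-hardness and adapts the rounding of Bhatia et al. [2]. Our sampling of menus modifies that rounding. The online ratio 1/2 follows from the greedy analysis of Fisher et al. [3], and we know of no better earlier bound for the valet problem. For the related problem of online welfare maximization with coverage valuations, Kapralov et al. [11] show that efficient algorithms cannot beat 1/2 unless NP = RP.

If each car is discharged at most once, we obtain online bipartite matching. The optimal ratio there is $1-1/e$, by Karp et al. [4] and, with vertex weights, by Aggarwal et al. [5]. Our hardness construction inserts one round of recharging vehicles into the triangular instance of [4].

Edge-weighted matching with cancellations, or *free disposal*, is due to Feldman et al. [6]. Fahrbach et al. [7] broke the 1/2 barrier for it by introducing online correlated selection, which was improved by Gao et al. [8] and by Blanc and Charikar [9]. We use two selection algorithms from [8] as black boxes, and our accounts follow the primal-dual analyses of [7], [8]. In those papers an arrival takes one item, so a second option costs nothing. Devanur et al. [10] allow arrivals to take bundles and approach $1-1/e$ when capacities are large, whereas our capacities are one. We borrow their device of accounting separately for each reward level.

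Online matching with reusable resources also features recovery times, as in Delong et al. [12], Bei et al. [13] and Cheng [14]. There the resources are known and single requests arrive. Here the requests are known and the reusable resources arrive. Cheng obtains $1-1/e$ for a common recovery time, which Theorem III.1 rules out in our setting.

## III. Preliminaries

### A. Problem definition

A *slot* $s=(j,t)$ consists of a station $j$ and a time $t_s=t\in[T]$. All slots and their rewards $p_s$ are announced at the start. Vehicles $i=1,\dots,m$ then arrive in order. Vehicle $i$ reveals its availabilities $\mathcal T_i\subseteq[T]$, its charging time $C_i\ge0$, and a discharge limit $K_i\in[T]$. Taking $K_i=T$ imposes no limit and gives the constraints of [1].

Let $E_i$ be the set of slots of positive reward with $t_s\in\mathcal T_i$. A *schedule* for $i$ is a set of at most $K_i$ slots of $E_i$ whose times differ pairwise by more than $C_i$. Before the next arrival, the algorithm irrevocably books a schedule for $i$ among the unbooked slots. It earns the rewards of all booked slots.

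In the *vehicle-dependent* variant, vehicle $i$ also reveals its own rewards $p_{i,s}$. It may book a slot that is already booked, in which case only the most valuable booking is kept. The other booking is cancelled, which leaves its vehicle's schedule feasible. In the basic model we write $p_{i,s}=p_s$.

The fractional schedules of vehicle $i$ form the polytope

$$P_i=\Big\{x\in\mathbb R_{\ge0}^{E_i}:\ \sum_{s:\,t\le t_s\le t+C_i}x_s\le1\ \ \forall t\in[T],\quad \sum_s x_s\le K_i\Big\}.$$

Let $LP$ be the maximum of $\sum_{i,s}p_{i,s}x^i_s$ over all $x^i\in P_i$ with $\sum_i x^i_s\le1$ for every $s$. The offline optimum satisfies $OPT\le LP$. An algorithm is *$\alpha$-competitive* if its expected reward is at least $\alpha\cdot OPT$ on every input fixed independently of its random choices.

### B. Hardness result

**Theorem III.1.** *No randomized algorithm that schedules on arrival has competitive ratio greater than*

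$$1-\tfrac3{40}e^{-3/4}-\tfrac45e^{-7/8}<0.6311<1-1/e.$$

*This holds even with one station, unit rewards, identical charging times and no discharge limits.*

*Proof.* We give a distribution over inputs that all have the same optimum. It then suffices to bound the expected reward of a deterministic algorithm.

Take $L$ blocks of $n$ slots, where block $b$ occupies the times $2nb+1,\dots,2nb+n$. Every charging time is $9n$. Two slots are thus compatible exactly when their block indices differ by at least five. Let $N$ be the least multiple of five with $N\ge ne^{-3/4}$. All slots are initially *live*, and vehicles arrive in three phases.

1. In each block, repeat the following until $N$ live slots remain. A vehicle arrives that is available exactly at the live slots of the block, and then a uniformly random live slot of the block is *retired*.
2. Independently for each block, choose a uniformly random bijection between its live slots and a common set of $N$ new vehicles. These vehicles arrive, each available at its $L$ slots. Afterwards, split them uniformly at random into five equal classes, numbered $0,\dots,4$. In block $b$, retire the slots of the vehicles in class $b\bmod 5$.
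3. Continue as in Phase 1 until no live slot remains.

The optimum is $nL$, since each retired slot can be given to the vehicle with which it was retired. A slot that the algorithm has not booked by its retirement is lost.

Let $U_b$ be the current fraction of the live slots of block $b$ that are unbooked. Given the past, every retirement removes a uniformly random subset of the block's live slots. Hence each retired slot is lost with probability $\mathbb E[U_b]$, and retirement preserves the conditional expectation of $U_b$ as long as live slots remain.

*Phase 1.* A vehicle that sees $a$ live slots decreases $U_b$ by at most $1/a$. The slot retired after it is therefore lost with probability at least $1-\sum_{c=a}^n1/c$.

Altogether, the vehicles decrease $U_b$ by at most $\ln(n/N)\le3/4$. The retirements contribute at most $n$ martingale differences, each of absolute value at most $1/N$, so their sum has second moment at most $n/N^2$. At the end of the phase,

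$$\mathbb E\big[(1/4-U_b)^+\big]\le\sqrt n/N.\tag{1}$$

*Phase 2.* Condition on Phase 1 and fix one of the new vehicles. The set $X\subseteq[L]$ of blocks in which its slot is unbooked contains each $b$ independently with probability $U_b$. Let $\nu(X)$ be the largest size of a subset of $X$ with gaps at least five. No other vehicle of this phase sees these slots, so at least $h(X)=|X|-\nu(X)$ of them stay unbooked.

Adding an element to $X$ increases $h$ by zero or one. Coupling $X$ with a set $Y$ that contains each block independently with probability $1/4$ gives

$$\mathbb E[h(X)]\ge\mathbb E[h(Y)]-\sum_b(1/4-U_b)^+.$$

We can find $\nu(Y)$ by scanning from the left, taking each element of $Y$ that we meet and then skipping four blocks. If the scan examines $R$ blocks, then $\mathbb E[\nu(Y)]=\mathbb E[R]/4$ and $R+4\nu(Y)\le L+4$. Hence $\mathbb E[\nu(Y)]\le(L+4)/8$, and $\mathbb E[h(Y)]\ge L/8-1/2$.

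We sum over the $N$ vehicles and use (1). After their arrival, the average of $\mathbb E[U_b]$ over the blocks is at least

$$\phi=\frac18-\frac1{2L}-\frac{\sqrt n}N.$$

Phase 2 therefore loses at least $\phi LN/5$ slots in expectation.

*Phase 3.* Averaged over the blocks, the slot retired when $a$ slots are live is lost with probability at least $\big(\phi-\sum_{c=a}^{4N/5}1/c\big)^+$.

As $n,L\to\infty$, the sum of the three lower bounds, divided by $nL$, tends to

$$\int_0^{3/4}(1-z)e^{-z}\,dz+\frac{e^{-3/4}}{40}+\frac45e^{-3/4}\int_0^{1/8}\Big(\frac18-z\Big)e^{-z}\,dz.$$

This equals $\frac3{40}e^{-3/4}+\frac45e^{-7/8}=0.36891\ldots$ ∎

## IV. Special Tractable Cases

In three cases, standard arguments give the optimal ratio for vehicle-independent rewards. We record them for comparison.

### A. Zero charging time

If all $C_i=0$ and there are no discharge limits, different times do not interact. Each vehicle books the best free slot of positive reward at each of its available times. The result is optimal.

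### B. Single discharge

If all $K_i=1$, the problem is a case of vertex-weighted online matching, so the ratio $1-1/e$ is achievable [5]. It is optimal by [4], since availabilities at one station can encode any bipartite graph.

### C. Deterministic algorithms

Let GREEDY book a most valuable schedule of unbooked slots for each vehicle, and let $B$ be the final set of booked slots. If $O_i$ is the schedule of vehicle $i$ in the optimum, then $O_i\setminus B$ was an option for GREEDY. Summing over $i$ gives $p(B)\ge OPT-p(B)$, so GREEDY is 1/2-competitive.

No deterministic algorithm does better. Offer a first vehicle two conflicting unit-reward slots at different times, and offer a second vehicle only the one that was booked.

## V. Online Algorithms

Throughout this section, $\delta\in(0,1)$ is a parameter and $\alpha$ is the target ratio.

### A. Rounding with two lines

An *offer* to vehicle $i$ is either a *sure offer*, consisting of one slot of $E_i$, or a *pair* of distinct slots. A pair contains either two slots of $E_i$, or one such slot and a new dummy slot that has no reward and appears nowhere else.

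A *menu* is a sequence of at most $K_i$ offers in which every real slot of an offer precedes every real slot of the next offer by more than $C_i$ periods. Choosing one slot from each offer and discarding dummies always gives a schedule.

**Lemma V.1.** *For every $x\in P_i$ there is a random menu in which each slot $s$ is a sure offer with probability $\sigma(x_s)$ and belongs to a pair with probability $\pi(x_s)$, where*

$$\sigma(\xi)=\frac{(\xi-\delta)^+}{1+\delta},\qquad \pi(\xi)=\frac{2\min\{\xi,\delta\}}{1+\delta}.$$

*Proof.* Order the slots by time, breaking ties arbitrarily. Give them consecutive half-open segments $J_s$ of length $x_s$, covering $[0,W)$ with $W\le K_i$.

Draw $\theta$ uniformly from $[0,1+\delta)$. For each $y\in\theta+(1+\delta)\mathbb Z$, consider the two points $y$ and $y+\delta$. If both lie in one segment, make a sure offer of its slot. If they lie in two different segments, offer the two slots as a pair. If only one lies in $[0,W)$, pair its slot with a dummy.

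Points of different offers are at distance at least one. If such points lie in $J_s$ and $J_{s'}$, then the segments from $J_s$ to $J_{s'}$ inclusive have total length greater than one, because they are half-open. The constraints of $P_i$ then force $|t_s-t_{s'}|>C_i$. Moreover, an offer requires $y\in[-\delta,W)$, an interval of length at most $K_i(1+\delta)$. So there are at most $K_i$ offers, and they form a menu.

The expected number of points $y$ in a set of length $\lambda$ is $\lambda/(1+\delta)$. Slot $s$ is a sure offer when $y\in J_s\cap(J_s-\delta)$, a set of length $(x_s-\delta)^+$. It belongs to a pair when $y$ lies in the symmetric difference of $J_s$ and $J_s-\delta$, which has length $2\min\{x_s,\delta\}$. Since $s$ belongs to at most one offer, these expectations are the claimed probabilities. ∎

### B. Choosing a menu without knowing the optimum

Every real slot $s$ has two accounts, both initially zero. The *value* $V_s$ is a lower bound on the expected reward secured at $s$. The *deposit* $D_s$ is set aside for the vehicle that serves $s$ in the optimum. The accounts change only when $s$ appears in a menu. The change depends only on the type of the offer, its reward at $s$, and the earlier offers of $s$. In particular, it does not depend on how any pair was resolved.

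When vehicle $i$ arrives, let $V'_s$ and $D'_s$ be the accounts that would result from menu $M$. For $\xi\in[0,1]$ and $x\in P_i$, define

$$g_s(M,\xi)=(V'_s-V_s)-(D'_s-D_s)+\xi\,(D'_s-\alpha p_{i,s}),\qquad g(M,x)=\sum_{s\in E_i}g_s(M,x_s).$$

A *selector* is an online algorithm that receives pairs and picks one element from each.

**Algorithm 1: RANDOM MENU**

On the arrival of vehicle $i$:

1. Compute a distribution $\mu$ over menus with $\mathbb E_{M\sim\mu}[g(M,x)]\ge0$ for all $x\in P_i$.
2. Draw $M\sim\mu$ and update the accounts.
3. Pass the pairs of $M$ to the selector, which uses its own random bits and keeps its state across vehicles.
4. Book the sure offers and the selected real slots. In the basic model, skip any that are already booked.

**Lemma V.2.** *Suppose that the selector and the accounts are computable in polynomial time and satisfy the following.*

- *(A1) Deposits never decrease.*
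- *(A2) For every fixed sequence of menus, the expected reward earned at $s$ is at least the final $V_s$.*
- *(A3) In every reachable state and for every $\xi\in[0,1]$, if $s$ is a sure offer with probability $\sigma(\xi)$ and belongs to a pair with probability $\pi(\xi)$, then $\mathbb E[g_s(M,\xi)]\ge0$.*

*Then RANDOM MENU runs in polynomial time and earns at least $\alpha\cdot LP$ in expectation.*

*Proof.* By Lemma V.1 and (A3), for each $x\in P_i$ there is a random menu with $\mathbb E[g(M,x)]\ge0$. There are finitely many menus, $P_i$ is compact and convex, and $g$ is affine in $x$. The minimax theorem therefore gives the distribution required in Step 1.

To compute it, form an acyclic graph with nodes $(t,k)$ for $1\le t\le T+1$ and $0\le k\le K_i$, and with idle arcs $(t,k)\to(t+1,k)$. For each offer whose earliest and latest real slots have times $t$ and $t'$, and each $k<K_i$, add an arc

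$$(t,k)\to\big(\min\{t'+C_i+1,\,T+1\},\ k+1\big).$$

Menus correspond to paths from $(1,0)$ to the nodes with $t=T+1$, so random menus correspond to unit flows $z$. A slot occurs in at most one offer of a menu. Hence

$$\mathbb E[g(M,x)]=a(z)+\sum_sx_sb_s(z)$$

for affine functions $a$ and $b_s$. Replacing the minimum over $x\in P_i$ by its linear programming dual turns Step 1 into a linear program of polynomial size. We sample a path from the resulting flow.

For the guarantee, fix an optimal solution $(x^i)$ of the linear program defining $LP$. Let $D^i_s$ be the deposit after vehicle $i$, and let $V^m_s$ be the final value. We apply the inequality of Step 1 to $x^i$, take expectations, and sum over the vehicles:

$$\mathbb E\sum_s(V^m_s-D^m_s)\ \ge\ \alpha\cdot LP-\mathbb E\sum_{i,s}x^i_sD^i_s\ \ge\ \alpha\cdot LP-\mathbb E\sum_sD^m_s.$$

The second inequality uses $0\le D^i_s\le D^m_s$ and $\sum_ix^i_s\le1$. Thus $\mathbb E\sum_sV^m_s\ge\alpha\cdot LP$. The menus are independent of the selector's random bits, so we may condition on them and apply (A2). ∎

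The next lemma reduces (A3) to two numerical conditions. In its applications, $f$ bounds the probability that a slot is unbooked and $\alpha-q$ is its deposit per unit of reward. A pair changes $(f,q)$ to $(f',q')$, and a sure offer changes it to $(0,0)$.

**Lemma V.3.** *Let $q>0$ and $q\ge q'\ge0$, and put $u=f-q$ and $u'=f'-q'$. Suppose that*

$$2(u-u')\ge(1+\delta)q\qquad\text{and}\qquad(q-u+2\delta q')^2\le4\delta q(u-2u').\tag{2}$$

*Then, for all $\xi\in[0,1]$,*

$$G(\xi):=\sigma(\xi)\,(u+\xi q)+\pi(\xi)\,\big(u-u'+\xi(q-q')\big)-\xi q\ \ge\ 0.$$

*Proof.* For $\xi\le\delta$,

$$(1+\delta)G(\xi)=\xi\big[2(u-u')-(1+\delta)q+2\xi(q-q')\big],$$

which is nonnegative by the first condition. For $\xi\ge\delta$,

$$(1+\delta)G(\xi)=q\xi^2-(q-u+2\delta q')\,\xi+\delta(u-2u').$$

By the second condition, this quadratic has nonpositive discriminant. ∎

Conditions (2) are preserved when $f,q,f',q'$ are scaled by a common positive factor.

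### C. A 0.515-competitive randomized algorithm

We use the following selector. It prefers an element that has never been selected, then one that has appeared in more pairs, and it breaks ties at random.

**Theorem V.4** ([8, Theorem 2]). *On every fixed sequence of pairs, an element that appears in $k$ pairs is never selected with probability at most $2^{1-2^k}$.*

**Theorem V.5.** *For vehicle-independent rewards, there is a randomized polynomial-time algorithm that schedules each vehicle irrevocably on arrival and earns at least $0.515\cdot LP\ge0.515\cdot OPT$ in expectation.*

*Proof.* Set $\alpha=0.515$ and $\delta=1/13$, and define

$$(f_0,q_0)=(1,\,0.515),\qquad(f_1,q_1)=(0.5,\,0.2925),$$

$$f_k=\tfrac18\cdot16^{-(k-2)},\qquad q_k=0.6f_k\qquad(k\ge2).$$

A slot that has been a sure offer has state $(f,q)=(0,0)$. Any other slot has state $(f_k,q_k)$, where $k$ is the number of pairs that have contained it. The accounts are

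$$V_s=p_s(1-f),\qquad D_s=p_s(\alpha-q).$$

Property (A1) holds because $q$ never increases. Property (A2) follows from Theorem V.4, since $2^{1-2^k}\le f_k$ for all $k$.

We turn to (A3). In state $(0,0)$ we have $g_s=0$. In state $(f_k,q_k)$, take $(f',q')=(f_{k+1},q_{k+1})$. Then $g_s(M,\xi)/p_s$ equals $u$ for a sure offer, $u-u'-\xi q'$ for a pair, and $-\xi q$ if $s$ is not offered. Its expectation is exactly $G(\xi)$.

Table I verifies (2) for every $k$. Lemmas V.3 and V.2 complete the proof. ∎

**Table I.** Conditions (2) for $\delta=1/13$. The last row is scaled so that $f=1$.

| State | $(f,q,f',q')$ | $2(u-u')$ | $(1+\delta)q$ | $(q-u+2\delta q')^2$ | $4\delta q(u-2u')$ |
|---|---|---|---|---|---|
| $k=0$ | $(1,\ 0.515,\ 0.5,\ 0.2925)$ | $0.555$ | $<0.5547$ | $0.005625$ | $>0.0110$ |
| $k=1$ | $(0.5,\ 0.2925,\ 0.125,\ 0.075)$ | $0.315$ | $0.315$ | $<0.00933$ | $0.009675$ |
| $k\ge2$ | $(1,\ 0.6,\ 0.0625,\ 0.0375)$ | $0.75$ | $<0.647$ | $<0.0424$ | $>0.0646$ |

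### D. Vehicle-dependent rewards

**Theorem V.6.** *For vehicle-dependent rewards with cancellations, there is a randomized polynomial-time online algorithm that earns at least $0.504\cdot LP$ in expectation.*

*Proof.* We use the polynomial-time $0.167$-OCS of [8, Definition 2 and Section 5] as the selector. Since $0.167>1/6$, it has the following property. Fix a sequence of pairs and an element. Among the pairs containing that element, fix disjoint runs of consecutive pairs, of lengths $k_1,\dots,k_r$. Then the element is selected in none of these runs with probability at most

$$\prod_{c=1}^r2^{-k_c}(5/6)^{k_c-1}.\tag{3}$$

Set $\alpha=0.504$, $\beta=0.529$ and $\delta=1/30$. For each slot $s$ and each level $v>0$, keep a number $f(v)$, initially one. Call the level *hot* if the most recent pair containing $s$ had reward at least $v$ at $s$. Otherwise, including before the first pair, call it *cold*. Put $q(v)=\beta f(v)$ on hot levels and $q(v)=\alpha f(v)$ on cold levels.

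An offer of $s$ with reward $p$ changes $f$ only on the levels $v\le p$. A sure offer sets $f(v)=0$. A pair multiplies $f(v)$ by $1/2$ if the level was cold, and by $5/12$ if it was hot. In particular, $f(v)\le1/2$ on every hot level. Define

$$V_s=\int_0^\infty(1-f(v))\,dv,\qquad D_s=\int_0^\infty(\alpha-q(v))\,dv.$$

The integrands are step functions with at most $m$ breakpoints, and they vanish above the largest reward offered.

No transition increases $q(v)$, since $\beta/2<\alpha<\beta$. This gives (A1). For (A2), apply (3) to the maximal runs of pairs with reward at least $v$. It follows that $f(v)$ bounds the probability that $s$ receives no booking worth at least $v$. Integrating over $v$ gives (A2).

For (A3), write $p=p_{i,s}$ and $\alpha p=\int_0^p\alpha\,dv$. We show that every level contributes a nonnegative amount to $\mathbb E[g_s(M,\xi)]$.

*Levels $v\le p$.* The contribution is zero if $f(v)=0$. Otherwise it is $G(\xi)$, as in the proof of Theorem V.5, and Table II verifies (2).

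*Levels $v>p$.* The value does not change. A cold level contributes $\xi(\alpha-q(v))\ge0$. A hot level turns cold with probability $\pi(\xi)\le2\xi$, which raises its deposit by $(\beta-\alpha)f(v)\le(\beta-\alpha)/2$. Its deposit is at least $\alpha-\beta/2$ in any case. It therefore contributes at least

$$\xi(\alpha-\beta/2)-\xi(\beta-\alpha)\ge0.$$

Lemma V.2 now applies. ∎

**Table II.** Conditions (2) for $\delta=1/30$, scaled so that $f=1$.

| State | $(f,q,f',q')$ | $2(u-u')$ | $(1+\delta)q$ | $(q-u+2\delta q')^2$ | $4\delta q(u-2u')$ |
|---|---|---|---|---|---|
| cold | $(1,\ \alpha,\ 1/2,\ \beta/2)$ | $0.521$ | $0.5208$ | $<0.00066$ | $0.00168$ |
| hot | $(1,\ \beta,\ 5/12,\ 5\beta/12)$ | $0.5495$ | $<0.5467$ | $<0.00529$ | $>0.00553$ |

### E. Unknown departures

So far, owners have declared their whole availability on arrival. In the model with *notice* $\ell\ge0$, the planner learns only $C_i$ and $\mathcal T_i\cap[t,t+\ell]$ at each time $t\in\mathcal T_i$. It must decide the discharges of time $t$ by time $t$.

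**Theorem V.7.** *Assume vehicle-independent rewards, no discharge limits, and charging times at most $C$. With notice $\ell$, the optimal randomized competitive ratio $\rho$ satisfies*

$$0.515\cdot\frac{\ell+1}{\ell+1+C}\ \le\ \rho\ \le\ \Big\lceil\frac{C+1}{\ell+1}\Big\rceil^{-1}.$$

*The lower bound is achieved in polynomial time. It is within a factor of four of the upper bound, and it exceeds $1/2$ when $\ell\ge34C$.*

*Proof.* For each vehicle $i$, divide time into windows of $\ell+1$ periods separated by gaps of $C_i$ periods, with a uniformly random shift. Treat each window as a separate vehicle, arriving at its first available time. The notice reveals its entire availability at that moment, and the gaps make the schedules of different windows compatible.

Each discharge of the optimum falls in a window with probability at least $(\ell+1)/(\ell+1+C)$. Applying Theorem V.5 for each outcome of the shifts gives the lower bound.

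For the upper bound, let $r=\lceil(C+1)/(\ell+1)\rceil$ and $t_k=1+(k-1)(\ell+1)$ for $k\in[r]$. A single station pays $H^k$ at time $t_k$ and nothing at other times. A single vehicle with charging time $C$ is available during $[1,t_b+\ell]$, for some $b\in[r]$. The optimum is $H^b$.

Let $a_k$ be the probability that the algorithm discharges at $t_k$ when $b=r$. Since $t_r-t_1\le C$, we have $\sum_ka_k\le1$, so we can choose $b$ with $a_b\le1/r$. Up to time $t_b$, this input is indistinguishable from the one with $b=r$. The algorithm therefore earns at most $H^b/r+H^{b-1}$ in expectation. Letting $H\to\infty$ gives $\rho\le1/r$.

Finally, put $w=\min\{1,(\ell+1)/(C+1)\}$. The lower bound is at least $0.515\,w/2>w/4$ and the upper bound is at most $w$. For $\ell\ge34C$, the lower bound is at least $0.515\cdot34/35>1/2$. ∎

## VI. Conclusion

A valet company that must schedule each car on arrival can guarantee strictly more than half of the optimal reward in expectation, but strictly less than the $1-1/e$ attainable for matching. The positive result comes from turning a car's schedule into separate two-way choices, at a cost smaller than the gain from correlating those choices.

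Three questions remain: (i) where the optimal ratio lies between 0.515 and 0.6311; (ii) whether 1/2 can be beaten when the recovery time also depends on the station, in which case the proof of Lemma V.1 no longer applies; and (iii) how much is gained by postponing each decision until the time of the discharge, a setting that Theorem III.1 does not cover.
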